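# How Much Oversampling Does Truncated LU Need? Matching Bounds in the Nuclear Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

A truncated LU factorization that is not accurate enough can be continued to a higher rank. We determine how much this oversampling can achieve in the nuclear norm, over all pivoting strategies. For all $1\le s\le K$, the worst-case ratio between the error of the best truncated LU factorization of rank at most $K$ and the error of the best rank-$s$ approximation is
$$\Theta\!\left(\frac{\log(K-s+2)}{\log((K+1)/s)}\right).$$
Doubling the rank therefore leaves a factor of order $\log s$, and this lower bound holds in every unitarily invariant norm. Relative error $1+\varepsilon$ in the nuclear norm is always attainable at a rank independent of the matrix dimensions. For large $s$ and $1/s\le\varepsilon\le1$, the rank that is necessary and sufficient in the worst case is $s^{(1+1/\varepsilon)^{\Theta(1)}}$. For positive semidefinite matrices, rank $O(s/\varepsilon)$ is known to suffice.

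## 1 Introduction

Gaussian elimination is one of the cheapest ways to compress a data matrix. Stopping after $k$ steps gives
$$
\Pi_1A\Pi_2^T=\begin{pmatrix}L_{11}\\ L_{21}\end{pmatrix}\begin{pmatrix}U_{11}&U_{12}\end{pmatrix}+\begin{pmatrix}0&0\\0&S\end{pmatrix}\approx\widehat L\widehat U,
$$
so the error is the Schur complement $S$. The Spectrum-Revealing LU (SRLU) factorization of Anderson and Gu (2017) chooses the permutations so that $\|S\|_2\le O(fk\sqrt{mn})\,\sigma_{k+1}(A)$ for an $m\times n$ matrix and a tolerance $f>1$.

Anderson and Gu also propose a remedy for the remaining error. Since elimination is fast, one can run it past the target rank. In one of their experiments, raising the rank from 63 to 78 closes the gap to the competing methods. They compare their oversampled bounds with the relative-error guarantees for CUR decompositions.

In this work, we find the limits of that remedy. Our lower bounds hold for every choice of pivots, so they apply to SRLU and to any refinement of its pivoting rule. In the nuclear norm they are matched by a randomized rule. A constant approximation factor requires a rank that grows like a power of the target rank with exponent greater than one. As the factor approaches one, the exponent grows without bound.

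### 1.1 Background on truncated LU

Matrices are real, logarithms are natural, and arithmetic is exact. A rank-$k$ truncated LU factorization has a nonsingular pivot block $A_{IJ}$ with $|I|=|J|=k$. Conversely, every nonsingular block gives such a factorization. After undoing the permutations, $\widehat L\widehat U$ is the *cross approximation*
$$\widehat A=A_{:J}A_{IJ}^{-1}A_{I:}.$$
We allow $k=0$. When convenient, we pad $S$ with zeros and identify it with $A-\widehat A$.

Let $A_r$ be the rank-$r$ truncated SVD, and set $\sigma_j(A)=0$ beyond the rank of $A$. The Ky Fan norms, the nuclear norm, and the optimal errors are
$$\|X\|_{(k)}=\sum_{j\le k}\sigma_j(X),\qquad \|X\|_*=\sum_j\sigma_j(X),\qquad \nu_r=\|A-A_r\|_*.$$

## 2 Previous Work

### 2.1 Approximation from Rows and Columns

Most guarantees for truncated LU compare it with the optimum of the same rank. Goreinov and Tyrtyshnikov (2001) obtain entrywise bounds from maximum volume pivots, and Damle et al. (2024) characterize rank-revealing pivots through local maximum volume. Zamarashkin and Osinsky (2018) obtain the factor $k+1$ in the Frobenius norm by volume sampling. Cortinovis and Kressner (2020) derandomize this result, and Divan and Gilles (2026) prove convergence rates for cheaper random pivots.

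Oversampling is well understood for methods based on projection. CUR decompositions reach relative error $1+\varepsilon$ in the Frobenius norm (Drineas et al., 2008), and $O(s/\varepsilon)$ rows and columns suffice for target rank $s$ (Boutsidis and Woodruff, 2014). The closest result to ours is the column selection bound of Guruswami and Sinop (2012). Applied to $A^{1/2}$, it shows that every positive semidefinite $A$ has a truncated Cholesky factorization of rank at most $K$ with
$$\|S\|_*\le\frac{\nu_s}{1-s/(K+1)}.\tag{1}$$

For other matrices, the inverse of the pivot block is a known source of error. Existing remedies change the approximation, by truncating the core matrix (Nakatsukasa and Park, 2023) or making it rectangular (Park and Nakatsukasa, 2024). We ask what can be achieved by the pivots and the rank alone.

### 2.2 Measuring the Value of Oversampling

**Definition 1.** For $1\le s\le K$, the **oversampling ratio** $\Gamma(s,K)$ is the least $\gamma$ such that every matrix, of any size, has a truncated LU factorization of rank at most $K$ with $\|S\|_*\le\gamma\nu_s$.

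The factorization may stop early, which matters because further elimination can increase the error. Thus $\Gamma$ is nonincreasing in $K$. Large identity matrices show that $\Gamma\ge1$. The nuclear norm is the norm of (1), and Theorem 3 below shows that the Frobenius and spectral norms admit no dimension-free $1+\varepsilon$ guarantee for small $\varepsilon$.

### 2.3 Origins of the Techniques

Our upper bounds start from the counting of minors used by Deshpande et al. (2006), Guruswami and Sinop (2012), and Zamarashkin and Osinsky (2018). We apply it to minors of all orders and pass to the nuclear norm by an integral formula of the type introduced by Coulson (1940).

Our lower bounds use Szarek's (1991) estimate for the small singular values of a Gaussian matrix. Szarek (1990) used such estimates to gain a logarithm in a lower bound for Banach–Mazur distances. The replication step in Theorem 1 extends the familiar example of a matrix whose inverse is nearly the all-ones matrix.

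## 3 Main Contribution: The Oversampling Law

Put $\theta=\log s/\log K$. We prove that, for large $s$ and $4s\le K\le e^{\sqrt s}$,
$$\frac1{1-\theta^{C}}\le\Gamma(s,K)\le\frac1{1-\theta^{1/82}},\tag{2}$$
where $C$ is an absolute constant. This has the form of (1), with the ratio of the ranks replaced by a power of the ratio of their logarithms. This section describes the two constructions informally.

### 3.1 Matrices on Which No Pivots Succeed

The $j$th singular value of the inverse of a $k\times k$ Gaussian matrix has order $\sqrt k/j$. For $j\ge k^{4/5}$ this estimate is reliable enough to hold for all pivot blocks at once. Summing over $j$ shows that elimination adds an error of about $\log k$ times the mass of the singular values near index $k$.

Continuing the factorization thus removes some error and creates more. We scale the rows of a Gaussian matrix so that the second effect dominates at every rank from $s$ to $K$. The required weights are $(\log j)^{\beta-1}/j$ for a large constant $\beta$.

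### 3.2 Volume-Sampled LU

Volume sampling loses essentially no more than this logarithm. It should therefore be stopped at a rank where the nearby singular values carry little mass. Algorithm 1 finds such a rank.

> **Algorithm 1: Volume-sampled LU with rank selection**
>
> **Inputs:** matrix $A$, target rank $s\ge3$ with $\nu_s>0$, and $\varepsilon>0$.
>
> 1. Set $r_0=\max(s,\lceil1/\varepsilon\rceil)$.
> 2. Choose an integer $r\ge r_0$ maximizing $\big((1+\varepsilon)\nu_s-\nu_r\big)/(\log r)^{1/40}$.
> 3. Set $k=\min(2r,\operatorname{rank}A)$.
> 4. Draw $I,J$ of size $k$ with probability proportional to $\det(A_{IJ})^2$.
> 5. Eliminate the pivot block $A_{IJ}$.

We call steps 4 and 5 *volume-sampled LU of rank $k$*. By the Cauchy–Binet formula, step 4 amounts to volume sampling $k$ columns of $A$ and then $k$ rows of those columns. Both take polynomial time (Deshpande and Rademacher, 2010). The algorithm uses the singular values of $A$ and is not intended to compete with SRLU in speed.

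## 4 Theoretical Results

Throughout, $c>0$, $C\ge3$ and $s_0$ are absolute constants, and $\ell=K-s+1$. Proofs appear in the supplementary material.

### 4.1 Analysis of Arbitrary Pivoting Strategies

**Theorem 1 (Small Oversampling).** *For $1\le s\le K\le4s$, there is a matrix $A$ of rank greater than $s$ such that every truncated LU factorization of rank at most $K$ satisfies*
$$\|S\|\ge c\,\frac s\ell\,\log(\ell+1)\,\|A-A_s\|$$
*in every unitarily invariant norm.*

**Theorem 2 (Large Oversampling).** *For $s\ge s_0$ and $4s\le K\le e^{\sqrt s}$, there is a nonsingular matrix of order $16K$ such that every truncated LU factorization of rank at most $K$ satisfies*
$$\|S\|_*\ge\frac{\nu_s}{1-(\log s/\log K)^C}.$$

**Theorem 3 (Frobenius and Spectral Norms).** *Let $1\le s\le K<n$, with $n$ a power of two. There is a nonsingular $n\times n$ matrix such that every truncated LU factorization of rank at most $K$ satisfies*
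$$\|S\|_F\ge\sqrt{2-2K/n}\;\|A-A_s\|_F,\qquad \|S\|_2\ge\big(\sqrt{n/K}-1\big)\sigma_{s+1}(A).$$

Theorem 1 shows that linear oversampling cannot give a constant factor. Theorem 2 shows that no fixed power of $s$ suffices for all accuracies. Theorem 3 is elementary and explains our choice of norm. All three concern $\widehat L\widehat U$ itself, without further processing.

### 4.2 Analysis of Volume-Sampled LU

The CUR version of a truncated LU factorization, as defined by Anderson and Gu, is $P_JAQ_I$ up to permutations. Here $P_J$ and $Q_I$ are the orthogonal projections onto the spans of the selected columns and rows.

**Theorem 4 (Fixed Rank).** *For every $A$ and $1\le s\le K$, volume-sampled LU of rank $\min(K,\operatorname{rank}A)$ satisfies*
$$\mathbb E\|S\|_*\le\frac{2(K+1)}{\ell}\big(2+\log(\ell+1)\big)\nu_s,\qquad \mathbb E\|A-P_JAQ_I\|_*\le2\sqrt{\frac{K+1}{\ell}}\;\nu_s.$$

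At $K=2s$, the CUR version is within $2\sqrt2$ of optimal, while the worst-case factor for truncated LU has order $\log s$. Better pivoting therefore cannot replace the projection step.

**Theorem 5 (Relative Error).** *For $s\ge3$ and $\varepsilon>0$, Algorithm 1 returns a factorization with*
$$k\le2\,s^{(1+1/\varepsilon)^{41}},\qquad \mathbb E\|S\|_*\le(1+\varepsilon)\nu_s.$$
*Consequently, the upper bound in (2) holds whenever $s\ge3$ and $K\ge4s$.*

Combining the upper and lower bounds gives our main conclusion.

**Theorem 6 (The Oversampling Law).** *Uniformly over $1\le s\le K$,*
$$\Gamma(s,K)=\Theta\!\left(\frac{\log(K-s+2)}{\log((K+1)/s)}\right).$$
*For $s\ge s_0$ and $1/s\le\varepsilon\le1$, the least $K$ with $\Gamma(s,K)\le1+\varepsilon$ satisfies*
$$s^{(1+1/\varepsilon)^{1/C}}\le K\le2\,s^{(1+1/\varepsilon)^{41}}.$$

## 5 Conclusion

We have determined, up to absolute constants, the best worst-case nuclear norm guarantee for truncated LU at every level of oversampling. Continuing the factorization can deliver any relative accuracy in this norm, but at a much higher rank than on positive semidefinite matrices. These are worst-case results and are consistent with the good performance reported for SRLU. We have not determined the best exponents in (2), or whether its lower bound extends to all $K>e^{\sqrt s}$.

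---

# Supplementary Material

## 6 Schur Complements of Scaled Gaussian Matrices

A Gaussian matrix has independent $N(0,1)$ entries. We use three published facts.

* **(G1)** (Szarek, 1991.) There are absolute constants $C_0\ge1$ and $c_0>0$ such that a $k\times k$ Gaussian matrix $X$ satisfies, for $1\le j\le k/2$,
$$\mathbb P\big(\sigma_{k+1-j}(X)>C_0j/\sqrt k\big)\le C_0e^{-c_0j^2}.$$
* **(G2)** (Davidson and Szarek, 2001.) For an $N\times k$ Gaussian matrix with $N\ge k$ and for $t>0$, each of the events $\sigma_k<\sqrt N-\sqrt k-t$ and $\sigma_1>\sqrt N+\sqrt k+t$ has probability at most $e^{-t^2/2}$.
* **(G3)** (Gaussian concentration.) A 1-Lipschitz function of a standard Gaussian vector exceeds its median by more than $t>0$ with probability at most $e^{-t^2/2}$.

The integer $s_0$ is taken large enough for the finitely many requirements below.

**Lemma 1.** *There is an absolute constant $c_1\in(0,1]$ with the following property. Let $s_0\le s\le K\le e^{\sqrt s}$, $n=16K$, $w_{s+1}\ge\dots\ge w_n>0$, and $\Lambda>0$. There is a nonsingular $n\times n$ matrix $A$, with $\sigma_j(A)\le w_j$ for $j>s$, such that every rank-$k$ truncated LU factorization satisfies*
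$$\|S\|_{(k)}\ge c_1w_{16k}\,k\log k\quad\text{if }s\le k\le K,\qquad \|S\|_*\ge\Lambda\quad\text{if }k<s.$$

*Proof.* **Two preliminary estimates.** Let $X$ be $N\times k$ Gaussian, with $N\ge16k$ and $k\ge2$. The function
$$F(X)=\Big(\sum_{i\le k}\big(\sqrt N/2-\sigma_i(X)\big)_+^2\Big)^{1/2}$$
is 1-Lipschitz in the Frobenius norm, by Mirsky's inequality. By (G2), $\mathbb P(F>0)\le e^{-N/32}<1/2$, so its median is zero. If $\sigma_{k+1-j}(X)<\sqrt N/4$, then $F>\sqrt{jN}/4$. Hence (G3) gives, for $1\le j\le k$,
$$\mathbb P\big(\sigma_{k+1-j}(X)<\sqrt N/4\big)\le e^{-jN/32}\le e^{-j^2/2}.\tag{3}$$

Next, if $X$ is any matrix with $k$ columns and $Y$ has $k$ rows, then
$$\sigma_i(XY)\ge\sigma_{k+1-j}(X)\,\sigma_{i+j-1}(Y).\tag{4}$$
To see this, take $v$ in the span of the leading $i+j-1$ right singular vectors of $Y$. Require $Yv$ to be orthogonal to the last $j-1$ right singular vectors of $X$. These $v$ form a space of dimension at least $i$, and the Courant–Fischer theorem applies.

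**All pivot blocks at once.** Let $Z$ be $n\times n$ Gaussian. Almost surely all its square submatrices are nonsingular. Fix $k\in[s,K]$, sets $I,J$ of size $k$, and an integer $j\in[k^{4/5},k/6]$. The first $16k$ rows of $\widehat Z$ form the matrix
$$W=Z_{1:16k,J}\;Z_{IJ}^{-1}\;Z_{I:}.$$
Apply (4) on both sides. Then use (3) for the outer factors and (G1), with index $3j$, for the middle one. This gives
$$
\sigma_j(W)\ge\sigma_{k+1-j}(Z_{1:16k,J})\,\sigma_{3j}(Z_{IJ}^{-1})\,\sigma_{k+1-j}(Z_{I:})\ge\sqrt k\cdot\frac{\sqrt k}{3C_0j}\cdot\frac{\sqrt n}{4},\tag{5}
$$
except with probability at most $(C_0+2)\exp(-c'k^{8/5})$, where $c'=\min(c_0,1/2)$. The three factors need not be independent.

Since $k\ge16e$, we have $\log(en/k)\le\log K\le\sqrt k$. For each $k$, there are therefore at most $k\binom nk^2\le k\exp(2k^{3/2})$ triples $(I,J,j)$. Because $8/5>3/2$, the failure probabilities summed over all $k\in[s,K]$ total less than $1/2$ when $s_0$ is large. By (G2), also $\|Z\|_2\le3\sqrt n$ except with probability $e^{-n/2}$.

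Fix $Z$ satisfying all these estimates, and put $G=Z/(3\sqrt n)$. Sum (5) over $j$ and use $\|G\|_{(k)}\le k$. For every pivot block of order $k\in[s,K]$,
$$
\big\|(G-\widehat G)_{1:16k,:}\big\|_{(k)}\ge\frac{k}{36C_0}\Big(\frac15\log k-O(1)\Big)-k\ge c_1k\log k,\tag{6}
$$
with $c_1=1/(200C_0)$ and $s_0$ large.

**Scaling the rows.** Put $A=DG$, where $D=\operatorname{diag}(\mu,\dots,\mu,w_{s+1},\dots,w_n)$ and $\mu\ge w_{s+1}$. Since $\|G\|_2\le1$, we have $\sigma_j(A)\le w_j$ for $j>s$. For any pivot block,
$$A-\widehat A=D(G-\widehat G).$$
The first $16k$ diagonal entries of $D$ are at least $w_{16k}$, so (6) gives the bound for $k\ge s$.

If $k<s$, then $G-\widehat G$ has a nonzero row among its first $s$, because those rows of $G$ are independent. There are finitely many pivot blocks, so a large $\mu$ makes $\|S\|_*\ge\Lambda$ for all of them. ∎

## 7 Schur Complements under Volume Sampling

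Let $e_j(X)$ be the $j$th elementary symmetric polynomial in the squared singular values of $X$. Equivalently, it is the sum of the squared $j\times j$ minors of $X$.

**Lemma 2.** *Let $0\le r\le k\le\operatorname{rank}A$ and $T=A-A_r$. Volume-sampled LU of rank $k$ satisfies, for all $j\ge0$,*
$$\mathbb E\,e_j(S)\le e_j(T)\prod_{i=1}^j\frac{(k+i)^2}{i\,(k-r+i)}.$$

*Proof.* By Schur's determinant formula, $\det(A_{IJ})^2e_j(S)$ is the sum of the squared minors of order $k+j$ that contain the block $A_{IJ}$. Each such minor contains $\binom{k+j}{j}^2$ blocks of order $k$. Summing over the nonsingular blocks gives
$$\mathbb E\,e_j(S)\le\binom{k+j}{j}^2\frac{e_{k+j}(A)}{e_k(A)}.$$

For $p\ge r$ we have $e_p(A)=\sum_{a=0}^re_a(A_r)\,e_{p-a}(T)$. Comparing monomials shows that $\binom{p+j}{j}e_{p+j}(T)\le e_p(T)e_j(T)$ for all $p\ge0$. Apply this with $p=k-a\ge k-r$, multiply by $e_a(A_r)$, and sum over $a$ to get
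$$\binom{k-r+j}{j}e_{k+j}(A)\le e_k(A)\,e_j(T).\tag{7}$$
The two displays prove the lemma. ∎

The next lemma converts these bounds into a nuclear norm bound. The coefficient of $\|T\|_*$ is exactly one, which is what allows relative error.

**Lemma 3.** *Let $T\ne0$, let $h\ge1$ be an integer, and let $b\ge\sqrt h\,\|T\|_F$. If a random matrix $S$ satisfies $\mathbb E\,e_j(S)\le\binom{h+j-1}{j}e_j(T)$ for all $j$, then*
$$\mathbb E\|S\|_*\le\|T\|_*+b\left(1+\log_+\frac{2h\|T\|_*}{b}\right),$$
*where $\log_+x=\max(\log x,0)$.*

*Proof.* Since $\int_0^\infty\log(1+\sigma^2/t^2)\,dt=\pi\sigma$, every matrix $X$ satisfies
$$\|X\|_*=\frac1\pi\int_0^\infty\log\Big(\sum_jt^{-2j}e_j(X)\Big)\,dt.\tag{8}$$
Put $x_i=\sigma_i(T)^2/t^2$. Jensen's inequality gives $\mathbb E\|S\|_*\le\|T\|_*+\frac1\pi\int_0^\infty\Delta(t)\,dt$, where
$$\Delta(t)=\log\Big(\sum_j\tbinom{h+j-1}{j}t^{-2j}e_j(T)\Big)-\sum_i\log(1+x_i).$$

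Let $\rho=\sum_ix_i/(1+x_i)$. For $a\ge0$,
$$\sum_i\log\big(1+(1+a)x_i\big)-\sum_i\log(1+x_i)\le a\rho.\tag{9}$$
The bound $\binom{h+j-1}{j}\le h^j$ and (9) give $\Delta\le h\rho$.

The series $\sum_j\binom{h+j-1}{j}y^j=(1-y)^{-h}$, at $y=1/(1+a)$ with $a>0$, shows that
$$\tbinom{h+j-1}{j}\le(1+a)^j(1+1/a)^h.$$
Hence also $\Delta\le a\rho+h/a$, and optimizing over $a$ gives $\Delta\le2\sqrt{h\rho}$.

Write $\nu=\|T\|_*$. We have $h\rho\le b^2/t^2$ and $\rho\le\nu/(2t)$. With $t_0=\min\big(b,\,b^2/(2h\nu)\big)$,
$$
\int_0^\infty\Delta\,dt\le\int_0^{t_0}\sqrt{\frac{2h\nu}{t}}\,dt+\int_{t_0}^b\frac{2b}{t}\,dt+\int_b^\infty\frac{b^2}{t^2}\,dt\le3b+2b\log_+\frac{2h\nu}{b}.
$$
Dividing by $\pi$ finishes the proof. ∎

## 8 Proofs of Theorems

### Proof of Theorem 1

If $s<s_0$, take the identity matrix of order $8s$. The ratio is at least $1/2$ in every unitarily invariant norm, while $(s/\ell)\log(\ell+1)\le s_0$. We may therefore assume $s\ge s_0$.

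**A small hard matrix.** Set
$$s_1=\min\big(s,\max(\ell,s_0)\big),\qquad n_1=64s_1,\qquad d=s-s_1.$$
Either $s_1=s$ or $s_1\ge\ell$, and in both cases $K\le d+4s_1$. Apply Lemma 1 with parameters $(s_1,4s_1)$, all weights equal to one, and $\Lambda=c_1s_1\log s_1$. We obtain a nonsingular matrix $B$ of order $n_1$ with $\sigma_{s_1+1}(B)\le1$. Every Schur complement of a pivot block of $B$ of order at most $4s_1$ has nuclear norm at least $\Lambda$.

**Replicating its inverse.** Put $n=n_1+d$ and $q=\lfloor n/n_1\rfloor\ge s/(128s_1)$. Let $P\in\mathbb R^{n\times n_1}$ consist of $q$ stacked identity matrices followed by zero rows. Then $V=P/\sqrt q$ has orthonormal columns. For $\eta>0$ define
$$A=q^{-1}VBV^T+\eta^{-1}(\mathrm{Id}-VV^T),$$
so that
$$A^{-1}=PB^{-1}P^T+\eta\,(\mathrm{Id}-VV^T).$$
The singular values of $A$ are $\eta^{-1}$, repeated $d$ times, and those of $B/q$. For small $\eta$, it follows that
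$$\operatorname{rank}(A-A_s)\le n_1,\qquad\|A-A_s\|_2\le1/q.\tag{10}$$

Fix $I,J$ of size $k\le K$. Whenever $A_{IJ}$ is nonsingular, its Schur complement satisfies $S^{-1}=(A^{-1})_{J^cI^c}$. As $\eta\to0$, this submatrix tends to $W=(PB^{-1}P^T)_{J^cI^c}$. There are two cases.

* If $W$ is singular, then $\|S\|_2\to\infty$.
* If $W$ is nonsingular, it has no zero or repeated rows or columns. Up to permutations, it is then a submatrix of $B^{-1}$ of order $n-k$. By Jacobi's complementary minor identity, the complementary block of $B$ is nonsingular. That block has order $k-d\le4s_1$, and its Schur complement is $W^{-1}=\lim S$.

There are finitely many pairs $(I,J)$. For one sufficiently small $\eta$, every factorization of rank at most $K$ therefore has $\|S\|_{(n_1)}\ge\Lambda/2$.

**Passing to all norms.** For $p\le n_1$, (10) gives
$$\|S\|_{(p)}\ge\frac p{n_1}\|S\|_{(n_1)}\ge\frac{c_1}{128}\,q\log s_1\;\|A-A_s\|_{(p)}.$$
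For $p>n_1$, the outer inequality follows from the case $p=n_1$. By Ky Fan's dominance theorem, it holds in every unitarily invariant norm.

Finally, put $m_1=\max(\ell,s_0)$. Then $3\le s_1\le m_1\le s_0\ell$ and $m_1^2\ge\ell+1$, so
$$q\log s_1\ge\frac s{128}\cdot\frac{\log m_1}{m_1}\ge\frac{s\log(\ell+1)}{256\,s_0\,\ell}.\qquad∎$$

### Proof of Theorem 2

Let $\beta=64/c_1$, and take $s_0$ with $\log s_0\ge\beta$. The function $w(x)=(\log x)^{\beta-1}/x$ is decreasing for $x\ge s$. Apply Lemma 1 with $n=16K$, $w_j=w(j)$, and $\Lambda=(2/\beta)\log^\beta n$. For $s\le p\le n$,
$$\sum_{s<j\le p}\sigma_j(A)\le\int_s^pw(x)\,dx=\frac{\log^\beta p-\log^\beta s}{\beta}.\tag{11}$$

Consider a factorization of rank $k\in[s,K]$. Lemma 1 bounds the leading singular values of its error:
$$\sum_{j\le k}\sigma_j(S)\ge c_1w(16k)\,k\log k\ge\frac4\beta\log^\beta k.$$
For the others, Weyl's inequality gives $\sigma_j(S)\ge\sigma_{j+k}(A)$. Since $\log k\ge\beta$, we have $\log^\beta(2k)\le2\log^\beta k$. Thus (11) yields
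$$\sum_{j>k}\sigma_j(S)\ge\nu_{2k}\ge\nu_s-\frac2\beta\log^\beta k.$$
Adding the two estimates gives
$$\|S\|_*\ge\nu_s+\frac2\beta\log^\beta s.$$
This also holds for $k<s$, by (11) and the choice of $\Lambda$. Using (11) with $p=n$,
$$\frac{\|S\|_*}{\nu_s}\ge1+\frac2{(\log n/\log s)^\beta-1}.$$

Put $y=\log K/\log s$. Since $K\ge4s$, we have $n/s\le(K/s)^3$, and so $\log n/\log s\le1+3(y-1)\le y^3$. The ratio is therefore at least $1/(1-y^{-3\beta})$. Take $C=3\beta$. ∎

### Proof of Theorem 3

Let $H$ be a Hadamard matrix of order $n$, and obtain $A$ by multiplying its first $s$ rows by $2n$. Then $\|A-A_s\|_F\le n$ and $\sigma_{s+1}(A)=\sqrt n$. The case $k=0$ is immediate.

For $k\ge1$, the residual of $A$ is the residual of $H$ with some rows enlarged, so it suffices to bound $H-\widehat H$. From $H^TH=HH^T=n\,\mathrm{Id}$ and the Cauchy–Schwarz inequality,
$$\operatorname{tr}(H^T\widehat H)=nk,\qquad\|\widehat H\|_F=n\|H_{IJ}^{-1}\|_F\ge\frac{nk}{\|H_{IJ}\|_F}=n.$$
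Hence $\|H-\widehat H\|_F^2\ge2n^2-2nk$. As $\widehat H$ has rank $k$, also $\|H-\widehat H\|_2\ge n/\sqrt k-\sqrt n$. ∎

### Proof of Theorem 4

If $\operatorname{rank}A\le K$, both errors vanish. Otherwise $k=K$. Set
$$r=s+\lfloor\ell/2\rfloor,\qquad h=K-r+1=\lceil\ell/2\rceil,\qquad q=(K+1)/h,\qquad T=A-A_r.$$
Since $K+i\le q(h+i-1)$ for $i\ge1$, Lemma 2 gives
$$\mathbb E\,e_j(S/q)\le\tbinom{h+j-1}{j}e_j(T).$$
Moreover $\sigma_{r+1}(A)\le\nu_s/(r-s+1)\le\nu_s/h$, so $h\|T\|_F^2\le h\,\sigma_{r+1}(A)\,\nu_r\le\nu_s^2$. Lemma 3 with $b=\nu_s$ gives
$$\mathbb E\|S\|_*\le q\,(2+\log 2h)\,\nu_s.$$
The first bound follows from $\ell\le2h\le\ell+1$.

For the second bound, let $R=(\mathrm{Id}-P_J)A$. The probability of $J$ is proportional to $\det(A_{:J}^TA_{:J})$, and
$$\det(A_{:J}^TA_{:J})\,e_j(R)=\sum_{J'\supseteq J,\ |J'|=K+j}\det(A_{:J'}^TA_{:J'}).$$
Sum over $J$ and apply (7) with $r=s$:
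$$\mathbb E\,e_j(R)\le\binom{K+j}{j}\frac{e_{K+j}(A)}{e_K(A)}\le\Big(\frac{K+1}{\ell}\Big)^je_j(A-A_s).$$
By (8) and Jensen's inequality, $\mathbb E\|R\|_*\le\sqrt{(K+1)/\ell}\;\nu_s$. The same bound holds for $A(\mathrm{Id}-Q_I)$ by symmetry. The identity $A-P_JAQ_I=R+P_JA(\mathrm{Id}-Q_I)$ completes the proof. ∎

### Proof of Theorem 5

Scale $A$ so that $\nu_s=1$. Put $\delta=1/40$ and $g_j=1+\varepsilon-\nu_j$. For $j\ge s$ we have $\varepsilon\le g_j\le1+\varepsilon$, so the maximizer $r$ in step 2 exists.

**The rank.** Comparing $r$ with $r_0$ gives
$$(\log r/\log r_0)^\delta\le g_r/g_{r_0}\le1+1/\varepsilon.$$
Also $\log r_0\le(1+1/\varepsilon)\log s$, because $\log\lceil1/\varepsilon\rceil\le1/\varepsilon$ and $\log s\ge1$. Thus $\log r\le(1+1/\varepsilon)^{41}\log s$, which bounds $k\le2r$.

**The error.** If $\operatorname{rank}A\le2r$, the error is zero. Otherwise $k=2r$, and we put $T=A-A_r$. For $j>r$, maximality of $r$ and Bernoulli's inequality give
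$$(j-r)\,\sigma_j(A)\le g_j-g_r\le g_r\left[\Big(\frac{\log j}{\log r}\Big)^\delta-1\right]\le\frac{\delta g_r}{\log r}\log\frac jr.$$
The function $\log x/(x-1)$ decreases on $(1,\infty)$, and its square has integral $\pi^2/3$. Hence
$$\|T\|_F^2\le\Big(\frac{\delta g_r}{\log r}\Big)^2\frac{\pi^2}{3r}.\tag{12}$$

Since $(2r+i)^2\le(r+i)(4r+i)$, Lemma 2 verifies the hypothesis of Lemma 3 with $h=4r+1\le5r$. By (12), we may take $b=5\delta g_r/\log r$. As $g_r\ge\varepsilon\ge1/r$ and $\nu_r\le1$,
$$\frac{2h\nu_r}{b}\le\frac{2r^2\log r}{\delta}\le\frac{r^3}{\delta}.$$
Using $\log r\ge1$ and $\log40<4$, Lemma 3 gives
$$\mathbb E\|S\|_*\le\nu_r+5\delta\big(4+\log(1/\delta)\big)g_r\le\nu_r+g_r=1+\varepsilon.$$

**The bound in (2).** Given $K\ge4s$, put $y=\log K/\log s$ and define $\varepsilon$ by $1+1/\varepsilon=y^{1/82}$. The rank is at most
$$2s^{\sqrt y}\le2s^{(1+y)/2}=2\sqrt{sK}\le K.$$
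Some outcome has error at most the mean, and matrices with $\nu_s=0$ are factored exactly. Thus $\Gamma(s,K)\le1+\varepsilon=1/(1-y^{-1/82})$. ∎

### Proof of Theorem 6

If $K\le4s$, then $\log((K+1)/s)=\log(1+\ell/s)=\Theta(\ell/s)$. Theorems 1 and 4 give the first assertion in this range.

If $K\ge4s$, the asserted expression has order $\log K/\log(K/s)=1/(1-\theta)$, where $\theta=\log s/\log K$. For $s<s_0$ this is $\Theta(1)$, and $1\le\Gamma(s,K)\le\Gamma(s,s)=O(1)$.

Let $s\ge s_0$. Theorem 5 and $1-\theta^{1/82}\ge(1-\theta)/82$ give the upper bound. For $K\le e^{\sqrt s}$, Theorem 2 and $1-\theta^C\le C(1-\theta)$ give the lower bound. For larger $K$, we have $1/(1-\theta)\le2\le2\Gamma(s,K)$.

In the second assertion, the upper bound is Theorem 5. For the lower bound, suppose that $\Gamma(s,K)\le1+\varepsilon\le2$. Theorem 2 gives $\Gamma(s,4s)>2$ when $s_0$ is large, so $K>4s$. If $K\le e^{\sqrt s}$, the same theorem gives
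$$(\log K/\log s)^C\ge1+1/\varepsilon.$$
If $K>e^{\sqrt s}$, then $C\ge3$ and $\varepsilon\ge1/s$ give, for large $s_0$,
$$\frac{\log K}{\log s}\ge\frac{\sqrt s}{\log s}\ge(1+s)^{1/C}\ge(1+1/\varepsilon)^{1/C}.$$
In both cases $K\ge s^{(1+1/\varepsilon)^{1/C}}$. ∎
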